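\documentclass[runningheads]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[inline]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=(\roman*.)}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\PoS}{\mathit{PoS}}
\newcommand{\OSW}{\mathit{OSW}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\Sel}{\textnormal{\textsc{Select}}}

\begin{document}
\title{The Limits of Equilibrium Selection in Network Formation Games with Few Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equilibrium Selection with Few Players}
\institute{}
\maketitle

\begin{abstract}
The ZERO Regrets algorithm of Dragotto and Scatamacchia selects a cheapest pure Nash equilibrium by integer programming, and one of its benchmarks is the three-player Network Formation Game. We determine how well a polynomial-time algorithm can perform this task, for every fixed number $n\ge2$ of players and every fixed vector of weights, on directed graphs with unary costs. Unless $\mathcal P=\NP$, the best constant approximation ratio, with one equilibrium given in the input, is exactly the harmonic number $H_n$ for equal weights, one plus the larger normalized weight for two players, and $n$ in all other cases. In these other cases, deciding whether an equilibrium exists is $\NP$-complete. The lower bounds hold on acyclic graphs with a single exception, two players of equal weight, for which we give an exact polynomial-time algorithm. Without complexity assumptions, we also show that ZERO Regrets may need exponentially many cuts to improve its initial bound, and that the convex hull of the equilibria has, in general, no polynomial-size linear description in any lifted space.
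\end{abstract}

\section{Introduction}
A central authority that proposes a solution to selfish agents would like it to be both stable and cheap. This leads to the problem of selecting the best Pure Nash Equilibrium (PNE). Dragotto and Scatamacchia~\cite{DS} solve this problem for Integer Programming Games with ZERO Regrets, a cutting plane algorithm that solves an integer program at every iteration. Some of their applications clearly call for such a tool: in their Knapsack Game, even a best response is $\NP$-hard to compute. The situation is less clear for the following application.

\begin{definition}[NFG]
A Network Formation Game consists of a directed graph $(V,E)$ with positive integer costs $c_e$, and of $n$ players. Player $i$ has a positive integer weight $w^i$ and chooses a path from its origin $s^i$ to its destination $t^i$. For each edge $e$ of its path it pays $c_ew^i/W_e$, where $W_e$ is the total weight of the users of $e$.
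\end{definition}

The experiments in \cite[Section 5.2]{DS} fix $n=3$ and use weights proportional to $(1,1,1)$, $(3,1,1)$ and $(9,9,2)$. In this regime, the usual sources of hardness are absent. A best response is a shortest path, and a social optimum is computable in polynomial time~\cite{FR}. With equal weights and small costs, best-response dynamics reach a PNE in polynomial time. One may therefore hope to replace ZERO Regrets by a polynomial-time algorithm, perhaps with a small loss in quality. In this work, we determine that loss exactly.

\paragraph{Literature.}
Anshelevich et al.~\cite{A} introduced the game. For equal weights, they proved that the worst-case Price of Stability is $H_n=\sum_{k=1}^n1/k$ and that finding a best PNE is $\NP$-hard. They also showed that two weighted players always have a PNE, and that weights can make the Price of Stability linear in $n$. Chen and Roughgarden~\cite{CR} gave a weighted three-player game with no PNE. Dragotto and Scatamacchia cite these two papers for the hardness of their benchmark. However, the hardness proofs we know for this game let the number of players grow. This includes the PLS-completeness results of Syrgkanis~\cite{Sy} and the $571/570$ inapproximability bound of Augustine et al.~\cite{Au} for broadcast games.

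The closest result for few players concerns congestion games, where sharing an edge is harmful. There, Sperber~\cite{Sp} showed that a best PNE on series-parallel graphs is easy to find for two players and $\NP$-hard to find for three. On the algorithmic side, Hao et al.~\cite{H} extended ZERO Regrets to shared constraints, again with network formation as a benchmark. Zhang and Sandholm~\cite{ZS} proved exponential lower bounds for the related double oracle method.

\paragraph{Contributions.}
Table~\ref{tab} summarizes the complexity results.
\begin{enumerate}
\item For every fixed weight vector, we determine the best constant ratio within which one can approximate the cheapest PNE in polynomial time, assuming $\mathcal P\ne\NP$ and unary costs (Theorem~\ref{thm:main}). It is $11/6$ for the first weight vector of \cite{DS}, and $3$ for the other two. The upper bounds follow from standard arguments, and the contribution lies in the matching lower bounds.
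\item For any fixed weights of $n\ge3$ players that are not all equal, deciding whether a PNE exists is $\NP$-complete (Theorem~\ref{thm:exist}).
\item On acyclic graphs, exactly one case escapes the lower bounds. For two players of equal weight, we compute a cheapest PNE in polynomial time (Theorem~\ref{thm:two}).
\item We give unconditional lower bounds on the number of iterations of ZERO Regrets and on the size of any lifted linear description of the equilibria (Section~\ref{sec:cuts}).
\end{enumerate}

\begin{table}[ht]
\centering\setlength\tabcolsep{1em}
\begin{tabular}{llccl}
\toprule
Players & Weights & All digraphs & Acyclic digraphs & Existence of a PNE\\
\midrule
$n=2$ & equal & $3/2$ & $1$ & always\\
$n=2$ & $w^1>w^2$ & $1+\frac{w^1}{w^1+w^2}$ & $1+\frac{w^1}{w^1+w^2}$ & always\\
$n\ge3$ & equal & $H_n$ & $H_n$ & always\\
$n\ge3$ & not all equal & $n$ & $n$ & $\NP$-complete\\
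\bottomrule
\end{tabular}
\smallskip
\caption{Best constant approximation ratios if $\mathcal P\ne\NP$. The weights are fixed, the costs are unary, and the input includes one PNE.}
\label{tab}
\end{table}

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:thr} proves the thresholds, Section~\ref{sec:two} treats the exceptional case, and Section~\ref{sec:cuts} turns to equilibrium inequalities.

\section{Definitions}\label{sec:def}
We fix $n\ge2$ and $w=(w^1,\dots,w^n)$ with $w^1\ge\dots\ge w^n$. Let $W=\sum_iw^i$, $a=w^1/W$ and $b=w^n/W$. The weights are all equal exactly when $a=b$. Our constructions use rational costs whose denominators depend only on $w$, so scaling by a constant makes them integer.

\paragraph{Equilibria and Prices.}
We write $c(R)$ for the total cost of a path $R$, and $R[u,v]$ for its subpath from $u$ to $v$. The distance from $u$ to $v$ is $d(u,v)\in[0,\infty]$. The \emph{price} of an edge or path for player $i$ is what $i$ would pay for it, given its opponents' paths. A profile $P=(P^1,\dots,P^n)$ is a PNE if each $P^i$ has minimum price for $i$. The \emph{social cost} $S(P)$ is the sum of all payments, which equals the total cost of the edges in use. Its minimum is $\OSW$. The Price of Stability $\PoS$ is the least social cost of a PNE divided by $\OSW$.

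\begin{definition}[Selection Problem]
In $\Sel(w)$, we are given an NFG with weights $w$ and unary costs, together with one of its PNEs. The task is to find a PNE of minimum social cost.
\end{definition}
Supplying a PNE separates the difficulty of selection from that of existence. Both this and the unary encoding make the lower bounds stronger. We will use the following standard exchange argument.

\begin{lemma}\label{lem:merge}
In a PNE on an acyclic graph, two players who both visit $u$ and then $v$ use the same path from $u$ to $v$.
\end{lemma}
\begin{proof}
Suppose players $i$ and $j$ use different subpaths $R$ and $R'$, and let $f(R)=\sum_{e\in R}c_e/W_e$. Player $i$ pays $w^if(R)$ on $R$. Its price for $R'$ is strictly below $w^if(R')$, because it adds its weight to the edges of $R'\setminus R$. Hence $f(R)<f(R')$. By symmetry $f(R')<f(R)$, a contradiction.\qed
\end{proof}

\paragraph{Chains and Conflicts.}
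We encode formulas in the manner of the forbidden pairs problem of Gabow et al.~\cite{G}. A \emph{chain} for $k$ groups of \emph{options} has vertices $r_0,\dots,r_k$. For each option $o$ of group $j$, it has a path $r_{j-1}\to o^-\to o^+\to r_j$ of three edges of cost $1$. Let $e_o=(o^-,o^+)$. A \emph{passage} is a path of the chain from $r_0$ to $r_k$. It selects one option from each group.

Let $\varphi$ be a CNF formula with $p$ variables and $q$ clauses of one to three literals. The chain $X$ has a group for each variable, whose options are its two literals. The chain $Y$ has a group for each clause, whose options are the literals of the clause. An option $o$ of $X$ and an option $o'$ of $Y$ form a \emph{conflict} if their literals are complementary. There are at most $3q$ conflicts. A passage of $X$ and a passage of $Y$ have total cost $L=3(p+q)$, and they are \emph{compatible} if they select no conflict. A passage of $X$ is a truth assignment. It has a compatible passage of $Y$ if and only if it satisfies $\varphi$.

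\section{The Approximation Threshold}\label{sec:thr}
Define
\[
\rho(w)=\begin{cases}H_n&\text{if }a=b,\\ 1+a&\text{if }a>b\text{ and }n=2,\\ n&\text{if }a>b\text{ and }n\ge3.\end{cases}
\]

\begin{theorem}\label{thm:main}
Fix $w$ and a sufficiently small $\epsilon>0$.
\begin{enumerate}
\item $\Sel(w)$ has a polynomial-time $\rho(w)$-approximation algorithm.
\item It is $\NP$-hard to distinguish instances of $\Sel(w)$ with $\PoS\le1+\epsilon$ from instances with $\PoS\ge\rho(w)-\epsilon$. This holds on acyclic graphs, unless $n=2$ and $a=b$. If $a>b$, it holds on acyclic graphs where all players have the same origin.
\end{enumerate}
\end{theorem}

Feldman and Ruhl~\cite{FR} proved that, for a fixed number of pairs $(s^i,t^i)$, one can find in polynomial time a cheapest subgraph of a directed graph that connects every pair. Thus a social optimum is computable in polynomial time. Comparing the output of an algorithm with $\OSW$ shows that (ii.) excludes every constant ratio below $\rho(w)$, unless $\mathcal P=\NP$.

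\begin{proof}[of (i.)]
In a PNE, player $i$ pays at most $d(s^i,t^i)\le\OSW$. Hence the given PNE is always an $n$-approximation. In the first two cases of $\rho$, we ignore it and run best-response dynamics from a social optimum.

For $a=b$, we follow \cite{A}. Let $k_e$ be the number of users of $e$. The potential $\sum_ec_eH_{k_e}$ lies between $S$ and $H_nS$, and each improving move lowers it by at least $1/n!$. After polynomially many moves, we reach a PNE of cost at most $H_n\OSW$.

For $n=2$, let $y_i$ be the cost of the edges used only by player $i$, and let $y_0$ be the cost of the shared edges. The weighted potential
\[
\Psi=ay_1+by_2+(1-ab)y_0=a(y_1+ay_0)+b\,c(P^2)=b(y_2+by_0)+a\,c(P^1)
\]
drops by at least $1/W^2$ with each improving move. Let $y^*$ describe the optimum and $y$ the final PNE. Then $\Psi(y)\le\Psi(y^*)$, and the stability of player $2$ gives $y_2+by_0\le y_2^*+y_0^*$. Adding $a-b$ times the second inequality to the first and dividing by $a$ yields
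\[
y_1+y_2+(1+b)y_0\le y_1^*+y_2^*+(1+a)y_0^*.
\]
The PNE therefore costs at most $(1+a)\OSW$.\qed
\end{proof}

The rest of this section proves (ii.) by reductions from the satisfiability of $\varphi$. When $a=b$ or $n=2$, the algorithm above supplies the PNE required in the input.

\subsection{Equal Weights}\label{sec:equal}
We start from the $H_n$ example of \cite{A}, where the departure of one player from a shared edge makes all but one of the others leave in turn. We let $\varphi$ decide whether the first departure occurs.

Let $K\ge n^2$, and create a \emph{hub} edge $(s,t)$ of cost $K$. Each player $i\ge3$ has its own destination $t^i$, with an edge $(t,t^i)$ of cost $1$ and an edge $(s,t^i)$ of cost $K/(i-1)$. We attach the chains as follows.
\begin{enumerate}
\item If $n\ge3$, then $X$ ends at $s$ and $Y$ starts at $t$. Player $3$ starts at the first vertex of $X$. Players $2$ and $4,\dots,n$ start at $s$. The destination of player $2$ is the last vertex of $Y$.
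\item If $n=2$, then $Y$ ends at $s$ and $X$ starts at $t$. Player $2$ travels from the first vertex of $Y$ to the last vertex of $X$.
\end{enumerate}
Player $1$ has new terminals $s^1$ and $t^1$. We add edges of cost $1$ from $s^1$ to $s$ and to every $o^-$ in $X$. We add edges of cost $1$ to $t^1$ from $t$ and from every $o'^+$ in $Y$. Finally, each conflict $(o,o')$ has a \emph{link} $(o^+,o'^-)$ of cost $K/n-3/2$. The graph is acyclic for $n\ge3$.

Only player $1$ can use a link. For $n\ge3$, the only other player who can reach one is player $3$, and it could not reach $t^3$ afterwards. For $n=2$, player $2$ would have to visit $s$ twice. Consequently, player $2$ always uses the hub, and each chain is crossed by exactly one opponent of player $1$, along a passage. An option is \emph{selected} if it lies on one of these two passages.

Player $1$ pays $2$ for its first and last edges, and each of its paths contains the hub or a link. A path through the hub has price at least $K/n+2$. A path through the link of $(o,o')$ also contains $e_o$ and $e_{o'}$, and the cheapest such path has just these five edges. The price of $e_o$ is $1/2$ if $o$ is selected and $1$ otherwise, and likewise for $e_{o'}$. Hence the least price of a path through this link is
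\begin{equation}\label{eq:link}
K/n+3/2\quad\text{if both $o$ and $o'$ are selected,}\qquad\text{at least }K/n+2\quad\text{otherwise.}
\end{equation}
Every profile contains the hub, two passages, the first and last edges of player $1$, and a last edge for each $i\ge3$. It suffices to use these edges, with all players on the hub, so $\OSW=K+L+n$.

\paragraph{$\varphi$ is satisfiable.}
Take any two compatible passages and send all players through the hub, with $P^1=(s^1,s,t,t^1)$. Player $1$ pays $K/n+2$ and is stable by \eqref{eq:link}. A player crossing a chain is alone there, so it is indifferent among the passages. Each $i\ge3$ stays on the hub because $K/n+1\le K/(n-1)$. This social optimum is a PNE, and $\PoS=1$.

\paragraph{$\varphi$ is unsatisfiable.}
Every profile selects a conflict. By \eqref{eq:link}, in any PNE player $1$ uses a link and avoids the hub. Suppose some $i\ge3$ uses the hub, and take the largest such $i$. The hub has at most $i-1$ users, so $i$ pays at least $K/(i-1)+1$ after $s$ and prefers the edge $(s,t^i)$. Thus every PNE costs at least
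\[
K+\Big(\frac Kn-\frac32\Big)+\sum_{i=3}^n\frac K{i-1}=KH_n-\frac32.
\]
A suitable $K=O(L/\epsilon)$ gives $\PoS\ge H_n-\epsilon$, which proves Theorem~\ref{thm:main} for $a=b$.

\subsection{Unequal Weights}\label{sec:unequal}
The previous construction gives player $1$ a cheap route of its own, which rules out a gap of $n$. It also needs cycles when $n=2$. For $a>b$ we use a different mechanism. All players cross the chains together, and a conflict tempts the heaviest player onto a shortcut. The shortcut leads to an exit for the lightest player, who can afford to reach it only if others share the way.

Let $G$ be a game on an acyclic graph with a common origin $r'$. Assume that the destinations are distinct, differ from $r'$, and have no outgoing edges. Let $G(\theta)$ be $G$ with an extra edge $(r',t^n)$ of cost $\theta$. Given $\theta>L$ and $\Delta\ge0$, set $M=(L+\Delta+3)/(a-b)$, so that
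\begin{equation}\label{eq:M}
aM-2>b(M+L)+\Delta.
\end{equation}
We extend $G$ to a game $F$. Its common origin $r$ is the first vertex of $X$. A \emph{bridge} edge of cost $M$ joins the last vertex of $X$ to the first vertex of $Y$, and $Y$ ends at $r'$. At this stage, all paths from $r$ to a chain vertex $v$ have the same cost, denoted by $\pi(v)$. For each conflict $(o,o')$, we now add a new vertex $m$ and three edges:
\[
c_{(o^+,m)}=a\big(\pi(o'^-)-\pi(o^+)\big)-(2-a),\qquad c_{(m,o'^-)}=1,\qquad c_{(m,t^n)}=\theta.
\]
The first two edges form a \emph{shortcut}, of total cost $a(\pi(o'^-)-\pi(o^+))-(1-a)$. The third is an \emph{exit}, which only player $n$ can use. The first edge of a shortcut costs at least $aM-2>0$. The graph of $F$ is acyclic.

\begin{lemma}\label{lem:filter}
\begin{enumerate}
\item Take a PNE of $G$ in which player $n$ pays at most $\theta+\Delta$, and two compatible passages joined by the bridge into a path $\Pi$. Prefixing every player's path with $\Pi$ gives a PNE of $F$.
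\item If player $1$ uses the bridge in a PNE of $F$, then its two passages are compatible.
\item If player $1$ avoids the bridge in a PNE of $F$, then the restriction to $G$ is a PNE of $G(\theta')$ for some $\theta'\in[\theta-L,\theta)$. Here, taking an exit is read as taking the edge $(r',t^n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Proof of (i.)} Fix a player $i$ and let $a_i=w^i/W\le a$. Define the \emph{excess} of a chain edge, bridge or shortcut from $u$ to $v$ as its price minus $a_i(\pi(v)-\pi(u))$. The excess is $0$ on $\Pi$, at least $1-a$ on a chain edge outside $\Pi$, and at least $-(1-a)$ on a shortcut. A path from $r$ to $r'$ contains at most one shortcut. If it contains the shortcut of $(o,o')$, it also contains $e_o$ and $e_{o'}$, and one of them lies outside $\Pi$. So the total excess is nonnegative, and $\Pi$ has minimum price. No player can improve inside $G$ either. Finally, a path through an exit has price at least $aM-2+\theta$. By \eqref{eq:M}, this exceeds the payment of player $n$, which is at most $b(M+L)+\theta+\Delta$.

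\emph{Proof of (ii.)} Player $1$ pays at least a fraction $a$ of each edge it uses. If its passages select a conflict $(o,o')$, it pays at least $a(\pi(o'^-)-\pi(o^+))$ between $o^+$ and $o'^-$. This is more than the full cost of the shortcut.

\emph{Proof of (iii.)} The path $\Pi$ of player $1$ from $r$ to $r'$ contains a shortcut, with middle vertex $m$, and $c(\Pi)\le M+L$. By Lemma~\ref{lem:merge}, all players who reach $r'$ follow $\Pi$. This includes every $i<n$. Player $n$ can therefore follow $\Pi$ and exit at $m$ for at most $b(M+L)+\theta$. Any other exit requires it to pay alone for the first edge of another shortcut, for a total of at least $aM-2+\theta$. By \eqref{eq:M}, it does not do so. Using Lemma~\ref{lem:merge} again, player $n$ follows $\Pi$ up to $m$. There it chooses between paying $\theta$, and paying $b\,c(\Pi[m,r'])$ plus the price of a path in $G$. This is its choice in $G(\theta')$ for $\theta'=\theta-b\,c(\Pi[m,r'])$, and $0<c(\Pi[m,r'])\le L$. The other players face the same prices on the edges of $G$ in both games.\qed
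\end{proof}

\subsubsection{Two Players.}
Let $G$ consist of an edge $(r',t)$ of cost $K$ and edges $(t,t^1)$, $(t,t^2)$ of cost $1$. Take $\Delta=0$, choose $K=O(L)$ with $bK>M+L$, and build $F$ with $\theta=bK+1$. Add a new common origin $s$, a hub $(s,r)$ of cost $B$, and an edge $(s,t^1)$ of cost $a(B+M+L+K)+1$. Player $2$ must use the hub, so $B\le\OSW\le B+O(L)$.

If $\varphi$ is satisfiable, send both players through the hub and then along the PNE of Lemma~\ref{lem:filter}(i.). Player $1$ pays exactly the cost of $(s,t^1)$. This is a PNE of cost $B+O(L)$.

If $\varphi$ is unsatisfiable, suppose player $1$ uses the hub in a PNE. The restriction to $F$ is a PNE. By Lemma~\ref{lem:filter}(ii.) and (iii.), it induces a PNE of $G(\theta')$ with $\theta'<bK+1$, so player $2$ takes an exit. Player $1$ is then alone on $(r',t)$ and pays at least $aB+K+1$. Since $bK>M+L$, this exceeds the cost of $(s,t^1)$, a contradiction. Every PNE thus uses both edges leaving $s$ and costs at least $(1+a)B$. A suitable $B=O(L/\epsilon)$ proves Theorem~\ref{thm:main} for $n=2$ and $a>b$.

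\subsubsection{Three or More Players.}
Here we need a game in which the exit destroys all equilibria. The next construction is in the spirit of the example in \cite{CR}, and works for any prescribed weights with $a>b$.

\begin{lemma}\label{lem:cycle}
If $n\ge3$ and $a>b$, there are a game $G$ as above and rationals $0<\theta_0<\theta_1$ such that $G$ has a PNE, while $G(\theta')$ has none for any $\theta'\in(\theta_0,\theta_1)$.
\end{lemma}
\begin{proof}
Each player $3\le i<n$ has a single edge $(r',t^i)$ of cost $1$ and plays no further role. For $i\in\{1,n\}$, let $\eta_i=w^i/(w^i+w^2)$. Since $\eta_1>\eta_n$, there are rationals $\kappa\in(0,1)$ and $\mu$ with
\[
0<\mu<(1-\kappa)\eta_1-(1+\kappa)\eta_n.
\]
Let $T=w^1+w^2+w^n$, $\gamma=w^2T/(w^1w^n)$, $U_1=\gamma\eta_1+2-\kappa$ and $U_n=\gamma\eta_n+2+\kappa$. The remaining edges use three new vertices $h,g_1,g_n$:
\[
\begin{array}{c|cccccccc}
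\text{edge}\ &\ (r',h)\ &\ (h,g_1)\ &\ (h,g_n)\ &\ (g_1,t^1)\ &\ (g_n,t^n)\ &\ (g_1,t^2)\ &\ (g_n,t^2)\ &(r',t^1)\\\hline
\text{cost}&\gamma&1-\kappa&1+\kappa&1&1&1+\kappa+\mu&1-\kappa&\ U_1-(1-\eta_1)(1-\kappa/2)
\end{array}
\]
Set $\theta_0=U_n-(1-\eta_n)(1+\kappa)$ and $\theta_1=U_n-(1-\eta_n)$.

Player $2$ always visits $h$. Say that player $i\in\{1,n\}$ is \emph{in} if it does too. Its price for being in is $U_i$, less two possible discounts. If the other player of $\{1,n\}$ is in, it saves $\gamma\eta_i-\gamma w^i/T=1-\eta_i$. If player $2$ visits $g_i$, it saves $(1-\eta_i)c_{(h,g_i)}$. In any PNE of $G(\theta')$, we therefore have the following.
\begin{enumerate}
\item Player $1$ is in if and only if player $n$ is in. Indeed, its discount is at least $1-\eta_1$ if $n$ is in, and at most $(1-\eta_1)(1-\kappa)$ otherwise.
\item Player $n$ is in if and only if player $2$ visits $g_n$. Indeed, its price for being in is at most $\theta_0$ in that case, and at least $\theta_1$ otherwise.
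\item Player $2$ visits $g_n$ if and only if player $1$ is not in. Indeed, after $h$, its route through $g_1$ has price $2+\mu$, less $(1-\kappa)\eta_1$ if player $1$ is in. Its route through $g_n$ has price $2$ or $2-(1+\kappa)\eta_n$.
\end{enumerate}
These conditions are contradictory. In $G$, player $n$ has a single path. By the comparisons in (i.) and (iii.), the profile where players $1$ and $n$ are in and player $2$ visits $g_1$ is a PNE of $G$.\qed
\end{proof}

\begin{theorem}\label{thm:exist}
For any fixed weights of $n\ge3$ players that are not all equal, deciding whether an NFG has a PNE is $\NP$-complete, even on acyclic graphs with a common origin and unary costs.
\end{theorem}
\begin{proof}
We can verify a PNE with $n$ shortest path computations. For hardness, scale the game of Lemma~\ref{lem:cycle} by a factor $O(L)$, so that $(\theta_0,\theta_1)$ contains $[\theta-L,\theta]$ for some integer $\theta$. Let $\Delta$ be the payment of player $n$ in a PNE of the scaled game $G$, and build $F$. If $\varphi$ is satisfiable, $F$ has a PNE by Lemma~\ref{lem:filter}(i.). Otherwise it has none, by Lemma~\ref{lem:filter}(ii.) and (iii.).\qed
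\end{proof}

To finish the proof of Theorem~\ref{thm:main}, let $Z$ be the total cost of all edges of this game $F$. Take $B>WZ$. Add a common origin $s$, a hub $(s,r)$ of cost $B$, and an edge $(s,t^i)$ of cost $B$ for each player $i$. Then $B\le\OSW\le B+Z$.

The profile where every player uses its edge $(s,t^i)$ is a PNE of cost $nB$, and we supply it in the input. If an opponent of player $i$ uses the hub, then every path of $i$ through the hub has price at most $(1-1/W)B+Z<B$. The other PNEs are therefore exactly the profiles where everyone uses the hub and then plays a PNE of $F$. If $\varphi$ is satisfiable, $\PoS\le1+Z/B$. Otherwise, $\PoS\ge nB/(B+Z)$. A suitable $B=O(Z/\epsilon)$ completes the proof.

\section{Two Equal Players on Acyclic Graphs}\label{sec:two}
We now show that the exception in Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:two}
For two players of equal weight on an acyclic graph, a cheapest PNE can be computed in polynomial time, even with costs in binary.
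\end{theorem}

In this section $\{i,j\}=\{1,2\}$, and $u\preceq v$ means that $u$ equals or precedes $v$ on the path in question. The idea is to guard only against deviations that join the opponent's path once. We then show that a shortest solution to these constraints resists all other deviations too. Call a path $R$ \emph{$(i,k)$-safe} if
\[
d(s^i,u)+\tfrac12c(R[u,v])+d(v,t^i)\ge k\qquad\text{for all }u\preceq v\text{ on }R.
\]

\begin{lemma}\label{lem:ride}
Let $k\le d(s^i,t^i)$. Suppose that $P^j$ is $(i,k)$-safe and that
\begin{equation}\label{eq:half}
d(u,v)\ge\tfrac12c(P^j[u,v])\qquad\text{for all }u\preceq v\text{ on }P^j.
\end{equation}
Then every path of player $i$ has price at least $k$ against $P^j$.
\end{lemma}
\begin{proof}
A path that avoids $P^j$ has price at least $d(s^i,t^i)$. Any other path meets $P^j$ in the order of $P^j$, by acyclicity. Let $u$ and $v$ be the first and last meeting points. Between consecutive meeting points, the path either uses an edge of $P^j$ at half price, or uses other edges at full price. By \eqref{eq:half}, its price from $u$ to $v$ is at least $\frac12c(P^j[u,v])$. Safety gives the claim.\qed
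\end{proof}

Fix vertices $\alpha,\beta$ with $d(s^i,\alpha)$ and $d(\beta,t^i)$ finite for both $i$. A path $C$ from $\alpha$ to $\beta$ is \emph{admissible} if, for both $i$ and all $v$ on $C$,
\begin{equation}\label{eq:adm}
d(s^i,v)\ge d(s^i,\alpha)+\tfrac12c(C[\alpha,v]),\qquad d(v,t^i)\ge\tfrac12c(C[v,\beta])+d(\beta,t^i).
\end{equation}
Let $k^i=d(s^i,\alpha)+\frac12c(C)+d(\beta,t^i)$. A \emph{completion} of $C$ consists of shortest paths $A^j$ from $s^j$ to $\alpha$ and $B^j$ from $\beta$ to $t^j$, for $j=1,2$, with the following properties for both $i$. First, $k^i\le d(s^i,t^i)$. Second, $A^j$ and $B^j$ are $(i,k^i)$-safe. Third,
\begin{equation}\label{eq:comp}
d(s^i,u)\ge d(s^i,\alpha)-\tfrac12d(u,\alpha)\ \text{ for $u$ on }A^j,\qquad d(v,t^i)\ge d(\beta,t^i)-\tfrac12d(\beta,v)\ \text{ for $v$ on }B^j.
\end{equation}
Set $P^j=A^jCB^j$, which is a simple path by acyclicity.

\begin{lemma}\label{lem:char}
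\begin{enumerate}
\item Every PNE whose paths meet arises from an admissible path and a completion, and has social cost $k^1+k^2$.
\item Every completion of a \emph{shortest} admissible path from $\alpha$ to $\beta$ gives a PNE of social cost at most $k^1+k^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Proof of (i.)} Let $\alpha$ and $\beta$ be the first and last common vertices. By Lemma~\ref{lem:merge}, the players share a path $C$ between them. They pay for their remaining subpaths alone, so these are shortest paths, and player $i$ pays $k^i$. It could instead take a shortest path to $t^i$. It could also take a shortest path to any $u$ on $P^j$, follow $P^j$ to any $v\succeq u$, and take a shortest path to $t^i$. Hence $k^i\le d(s^i,t^i)$, and $P^j$ is $(i,k^i)$-safe. The safety inequalities with $u=\alpha$ or $v=\beta$ give \eqref{eq:adm} and \eqref{eq:comp}.

\emph{Proof of (ii.)} Player $i$ pays at most $k^i$, so it suffices to verify the hypotheses of Lemma~\ref{lem:ride}. For safety, take $u\preceq v$ on $P^j$. If both lie on $A^j$ or both on $B^j$, the inequality is assumed. Otherwise $u\preceq\beta$ and $\alpha\preceq v$. Let $\pi$ be the signed position along $P^j$, with $\pi(\alpha)=0$. By \eqref{eq:adm} and \eqref{eq:comp},
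\[
d(s^i,u)\ge d(s^i,\alpha)+\tfrac12\pi(u),\qquad d(v,t^i)\ge d(\beta,t^i)+\tfrac12(\pi(\beta)-\pi(v)).
\]
Summing these and adding $\frac12(\pi(v)-\pi(u))$ gives the safety inequality.

It remains to prove \eqref{eq:half}. It is immediate within $A^j$ and within $B^j$. For $u$ on $A^j$ and $v$ on $C$, \eqref{eq:adm} for player $j$ gives
\[
d(u,v)\ge d(s^j,v)-d(s^j,u)\ge d(u,\alpha)+\tfrac12c(C[\alpha,v]).
\]
The case of $u$ on $C$ and $v$ on $B^j$ is symmetric. For $u$ on $A^j$ and $v$ on $B^j$, the inequality $k^j\le d(s^j,u)+d(u,v)+d(v,t^j)$ gives $d(u,v)\ge d(u,\alpha)+\frac12c(C)+d(\beta,v)$.

Finally, suppose that $u\preceq v$ lie on $C$ and $d(u,v)<\frac12c(C[u,v])$. Replace $C[u,v]$ by a shortest path $R$, obtaining a shorter path $C'$. The vertices of $C'$ outside $R$ still satisfy \eqref{eq:adm}. For $y$ on $R$,
\begin{align*}
d(s^i,y)&\ge d(s^i,v)-d(y,v)\ge d(s^i,\alpha)+\tfrac12c(C[\alpha,u])+\tfrac12c(C[u,v])-d(y,v)\\
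&>d(s^i,\alpha)+\tfrac12c(C[\alpha,u])+d(u,y)\ge d(s^i,\alpha)+\tfrac12c(C'[\alpha,y]).
\end{align*}
The second inequality of \eqref{eq:adm} follows in the same way from $d(y,t^i)\ge d(u,t^i)-d(u,y)$. Thus $C'$ is admissible, contradicting the choice of $C$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:two}]
We use two subroutines. The first finds a shortest admissible path for given $\alpha,\beta$. Start with $U=V$, and let $d_U$ be the distance in the subgraph induced by $U$. Repeatedly delete from $U$ any vertex $v$ that violates \eqref{eq:adm} when $c(C[\alpha,v])$ and $c(C[v,\beta])$ are replaced by $d_U(\alpha,v)$ and $d_U(v,\beta)$. By induction, no vertex of an admissible path is ever deleted. At the end, any shortest path from $\alpha$ to $\beta$ within $U$ is admissible, so it is a shortest admissible path. If there is no such path, no admissible path exists.

The second subroutine finds, among the shortest paths from $u_0$ to $v_0$, one that is $(i,k)$-safe and avoids a given set of vertices. Keep the permitted vertices reachable from $u_0$, and the edges $(u,v)$ with $d(u_0,v)=d(u_0,u)+c_{(u,v)}$. On paths from $u_0$ in this subgraph, safety means $g(u)+h(v)\ge k$ for all $u\preceq v$, where
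\[
g(u)=d(s^i,u)-\tfrac12d(u_0,u),\qquad h(v)=d(v,t^i)+\tfrac12d(u_0,v).
\]
Let $\ell(v)$ be the largest value of $\min_{u\in R}g(u)$ over safe paths $R$ from $u_0$ to $v$. We compute it in topological order. Set $\ell(u_0)=g(u_0)$ and $\ell(v)=\min\{g(v),\max_u\ell(u)\}$, where $u$ ranges over the surviving predecessors of $v$. Discard a vertex if $\ell(v)+h(v)<k$, or if $v\ne u_0$ and no predecessor survives. The required path exists exactly when $v_0$ survives.

For each pair $\alpha,\beta$, find a shortest admissible path and try to complete it by four calls to the second subroutine, excluding the vertices that violate \eqref{eq:comp}. Each success yields a PNE by Lemma~\ref{lem:char}(ii.). A completion remains valid when $c(C)$ decreases. By Lemma~\ref{lem:char}(i.), every PNE whose paths meet costs at least as much as one of these candidates.

In a PNE with vertex-disjoint paths, each $P^j$ is a shortest path that is $(i,d(s^i,t^i))$-safe, and the social cost is $d(s^1,t^1)+d(s^2,t^2)$. Conversely, any two such safe shortest paths form a PNE of at most this cost, by Lemma~\ref{lem:ride}. Two more calls find this last candidate, if it exists. We return the cheapest candidate.\qed
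\end{proof}

\section{Lower Bounds for Equilibrium Inequalities}\label{sec:cuts}
Following \cite{DS}, represent a profile by binary variables $x^i_e$, and let $\mathcal N$ be the set of vectors representing PNEs. ZERO Regrets minimizes the social cost over the profiles that satisfy a growing list of \emph{equilibrium inequalities}. The inequality for a player $i$ and a path $R$ states that $i$ pays at most the price of $R$ \cite[Proposition 1]{DS}. A profile violates it exactly when $R$ is a profitable deviation for $i$. Each iteration adds at most $n$ inequalities. The next bound applies even in the tractable case of Theorem~\ref{thm:two}.

\begin{proposition}
Fix $n\ge2$ equal weights and $\epsilon>0$. For every $p\ge1$, there is an acyclic NFG with $6p+2n-1$ edges and $\PoS\ge H_n-\epsilon$ in which any list of fewer than $2^p$ such inequalities is satisfied by a social optimum. Hence ZERO Regrets needs at least $2^p/n$ iterations to raise its bound above $\OSW$.
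\end{proposition}
\begin{proof}
All players start at the first vertex of a chain with $p$ groups of two options, which ends at $s$. Add a hub $(s,t^1)$ of cost $K\ge n^2$. For $i\ge2$, add an edge $(t^1,t^i)$ of cost $1$ and an edge $(s,t^i)$ of cost $K/i$. The largest $i\ge2$ on the hub would prefer $(s,t^i)$, so every PNE costs at least $KH_n$. The $2^p$ profiles where all players share one passage and the hub are optimal, with cost $3p+K+n-1$. Thus $\PoS\ge H_n-\epsilon$ for large $K$.

In such a profile, only player $n$ gains by leaving the hub, and it gains $1$. Changing the passage loses at least $3(1-1/n)>1$. The only profitable deviation is therefore for player $n$ to follow the common passage and then $(s,t^n)$. Each inequality consequently cuts off at most one of these $2^p$ optima.\qed
\end{proof}

The equilibrium closure of \cite[Theorem 1]{DS} is a polyhedron in a lifted space that projects onto $\conv(\mathcal N)$. No other choice of linear inequalities or auxiliary variables makes such a description compact.

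\begin{proposition}
For every fixed $w$, there are arbitrarily large NFGs for which every polyhedron projecting onto $\conv(\mathcal N)$ has $2^{\Omega(\sqrt{|E|})}$ facets. The graphs are acyclic, unless $n=2$ and $a=b$.
\end{proposition}
\begin{proof}
Every polyhedron that maps linearly onto the correlation polytope $\conv\{yy^\top:y\in\{0,1\}^k\}$ has $2^{\Omega(k)}$ facets~\cite{F}. Let $\varphi$ have variables $v_{jl}$ for $1\le j\le l\le k$, with three clauses expressing $v_{jl}=v_{jj}\wedge v_{ll}$ for each $j<l$. The convex hull of its satisfying assignments is linearly isomorphic to the correlation polytope.

If $a=b$, take the game of Section~\ref{sec:equal} and let $e$ be the hub. Otherwise, take the game $F$ of Section~\ref{sec:unequal} for the given $n$, and let $e$ be the bridge. In both cases $|E|=O(k^2)$. Consider the face $x^1_e=1$ of $\conv(\mathcal N)$. Read an assignment from the passage of $X$, which belongs to an opponent of player $1$ in the first case and to player $1$ in the second. This is a coordinate projection. By \eqref{eq:link} or Lemma~\ref{lem:filter}(ii.), every PNE on the face gives a satisfying assignment. Conversely, both constructions turn every satisfying assignment into a PNE on the face. The face therefore maps onto the correlation polytope. Its preimage in a polyhedron projecting onto $\conv(\mathcal N)$ is a face of that polyhedron, and passing to a face does not increase the number of facets.\qed
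\end{proof}

\section{Concluding Remarks}
Unless $\mathcal P=\NP$, no polynomial-time algorithm can replace exact equilibrium selection in the three-player games of \cite{DS}, even approximately. With equal weights, no constant ratio beats that of best-response dynamics from a social optimum. With unequal weights, no constant ratio beats that of returning an arbitrary PNE.

These are worst-case statements about exact equilibria. Our hard graphs are not random grids, so the results are consistent with the good performance reported in \cite{DS}. The reductions also use deviations whose gains are small compared with the players' payments. We leave open whether the thresholds change when an algorithm may return an approximate equilibrium with a constant relative error.

\begin{thebibliography}{99}
\bibitem{A} E. Anshelevich, A. Dasgupta, J. Kleinberg, \'E. Tardos, T. Wexler, T. Roughgarden. The price of stability for network design with fair cost allocation. \emph{SIAM J. Comput.} 38(4), 2008.
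\bibitem{Au} J. Augustine, I. Caragiannis, A. Fanelli, C. Kalaitzis. Enforcing efficient equilibria in network design games via subsidies. arXiv:1104.4423, 2011.
\bibitem{CR} H.-L. Chen, T. Roughgarden. Network design with weighted players. \emph{Theory Comput. Syst.} 45(2), 2009.
\bibitem{DS} G. Dragotto, R. Scatamacchia. The ZERO Regrets algorithm: Optimizing over pure Nash equilibria via integer programming. \emph{INFORMS J. Comput.} 35(5), 2023. arXiv:2111.06382.
\bibitem{FR} J. Feldman, M. Ruhl. The directed Steiner network problem is tractable for a constant number of terminals. \emph{SIAM J. Comput.} 36(2), 2006.
\bibitem{F} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62(2), 2015.
\bibitem{G} H. N. Gabow, S. N. Maheshwari, L. J. Osterweil. On two problems in the generation of program test paths. \emph{IEEE Trans. Softw. Eng.} SE-2(3), 1976.
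\bibitem{H} B. Hao, H. Lee, R. Hildebrand, C. Michini. Computing equilibria in integer programming games with shared constraints. arXiv:2610.04279, 2026.
\bibitem{Sp} H. Sperber. How to find Nash equilibria with extreme total latency in network congestion games? \emph{Math. Methods Oper. Res.} 71, 2010.
\bibitem{Sy} V. Syrgkanis. The complexity of equilibria in cost sharing games. In \emph{WINE}, 2010.
\bibitem{ZS} B. H. Zhang, T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. In \emph{IJCAI}, 2024.
\end{thebibliography}
\end{document}
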